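# A Direct Dissipation Proof for Distributed Consensus Observers Based $H_\infty$ Control of Dissipative PDE Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the main theorem of Wu and Wang on the control of dissipative partial differential equations (PDEs) through a sensor network (SN). The theorem assumes a bilinear matrix inequality (BMI), a linear bound on the slow nonlinearity, and local Lipschitz bounds in the $L^2$ norm. It gives exponential stability and an $H_\infty$ bound for the slow closed-loop system. It also gives local exponential stability of the undisturbed closed-loop PDE when the spectral separation parameter is small. The original proof treats the PDE as a perturbation of the slow system and invokes a converse Lyapunov theorem. Here the BMI is evaluated on the signals of the PDE itself, and all three conclusions follow from one dissipation inequality. Finally, under a smallness condition on the sum of the reciprocal fast eigenvalues, the same argument yields a local decay estimate for the Kuramoto-Sivashinsky equation (KSE) with point sensors and actuators.**

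## I. Introduction

Controllers for dissipative PDE systems are usually designed on finitely many slow modes [1], [2]. The remaining fast modes are excited by the actuators and contaminate the measurements. Every such design therefore needs a proof that this spillover does not destroy stability.

Wu and Wang [3] treated the case in which an SN measures the state and its nodes run distributed consensus observers (DCOs). Their main result, [3, Theorem 2], derives stability and disturbance attenuation from one BMI. The proof first establishes exponential stability of the slow system, and then obtains a new Lyapunov function from a converse theorem. It writes the PDE as a perturbation of the slow system, estimates the perturbation against the gradient of that function, and tests a comparison matrix for positivity. This is the classical route for singularly perturbed systems [1], [4], [5]. We know of no other proof of the theorem.

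For other plants and controllers, spillover has since been handled by a small-gain theorem [6] and by direct Lyapunov methods [7]-[9]. The closest work is the $L^2$ residue separation of Selivanov and Fridman [10], [11]. In [11], the output residue of a globally Lipschitz heat equation is regarded as a disturbance, its gain is computed, and Riccati equations are set up to accommodate that gain. We borrow this view of the residue, together with the principle of adding storage functions [12] and the standard reading of a matrix inequality as a dissipation inequality [13]. The results of [6]-[11] impose their own design conditions, and none of them is invoked below.

In this paper, we observe that the BMI of [3] already contains the estimate needed for the PDE. The fast modes act on the slow modes and the observers only through the nonlinearity and the measurement disturbance, and the BMI treats both as free variables. One may therefore substitute their true values. Every term left over has the norm of the fast modes as a factor, and the fast damping absorbs it.

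The contributions are as follows. 1) All conclusions of [3, Theorem 2] are obtained from one test vector and one application of Young's inequality, with no converse Lyapunov theorem and no perturbation analysis. 2) The local Lipschitz hypothesis is used in the $L^2$ form in which it is used in [3], and an example shows that a merely pointwise reading would make the theorem false. 3) A local decay estimate is proved for energy solutions of the KSE with point sensors and actuators, under an explicit condition on the fast eigenvalues.

*Notations:* $\|\cdot\|$ is the Euclidean, $l^2$, $L^2$ or induced operator norm, according to its argument, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. We write $\otimes$ for the Kronecker product and $1_p$ for a column of $p$ ones. Block columns and block diagonal matrices are formed by $\mathrm{col}$ and $\mathrm{diag}$, and $*$ marks a block determined by symmetry.

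## II. Preliminaries and Problem Statement

### A. Dissipative PDE systems with SNs

On a bounded interval $\Omega$, consider

$$\frac{\partial\bar x}{\partial t}=\mathcal A\bar x+f(\bar x)+k_ub_u^T(z)u(t)+k_wb_w^T(z)w(t),\qquad \bar x(\cdot,0)=\bar x_0, \tag{1}$$

with control $u$ and disturbance $w$. The differential operator $\mathcal A$, with its boundary conditions, is self-adjoint. It has an orthonormal basis of eigenfunctions $\phi_j$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\to-\infty$. The map $f$ is continuous on $L^2(\Omega)$, and $f(0)=0$. Node $i$ of the SN measures

$$y_i(t)=\int_\Omega s_i(z)\bar x(z,t)\,dz+v_i(t),\qquad i\in\mathcal S=\{1,\dots,p\}, \tag{2}$$

where $v_i$ is a disturbance. The vector functions $b_u,b_w,s_i$ are square integrable. The SN has weights $m_{ij}\ge0$ with $m_{ii}=0$, and $\mathcal N_i=\{j:m_{ij}>0\}$.

### B. Slow and fast modes

*Assumption 1:* For some $n$, we have $\lambda_{n+1}<0$ and $\varepsilon=|\lambda_L|/|\lambda_{n+1}|<1$, where $\lambda_L$ is the largest nonzero eigenvalue.

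Put $x_j=\langle\bar x,\phi_j\rangle$, $x_s=\mathrm{col}_{j\le n}\{x_j\}$ and $x_f=\mathrm{col}_{j>n}\{x_j\}$, so that $\|\bar x\|^2=\|x_s\|^2+\|x_f\|^2$. In these coordinates, (1) reads

$$\dot x_s=A_sx_s+f_s(x_s,x_f)+B_{u,s}u+B_{w,s}w, \tag{3}$$

$$\dot x_f=A_fx_f+f_f(x_s,x_f)+B_{u,f}u+B_{w,f}w, \tag{4}$$

where $A_s=\mathrm{diag}_{j\le n}\{\lambda_j\}$ and $A_f=\mathrm{diag}_{j>n}\{\lambda_j\}$. The measurements become

$$y_i=C_{s,i}x_s+\bar v_i,\qquad \bar v_i=C_{f,i}x_f+v_i .$$

All the input and output operators are bounded, by Bessel's inequality. Write $C_f=\mathrm{col}_i\{C_{f,i}\}$.

Solutions are understood in the mild sense: they are continuous in $L^2$ and satisfy each scalar modal equation. Multiply the $j$-th equation by $2x_j$, integrate in time, and sum over $j>n$. Monotone convergence applies to the terms $\lambda_jx_j^2$ and dominated convergence to the others. Thus $\|x_f\|^2$ is absolutely continuous, and almost everywhere

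$$\frac{d}{dt}\|x_f\|^2+2\sum_{j>n}|\lambda_j|x_j^2=2x_f^T(f_f+B_{u,f}u+B_{w,f}w). \tag{5}$$

*Assumption 2:* There is $\kappa_1>0$ such that $\|f_s(x_s,0)\|\le\kappa_1\|x_s\|$ for all $x_s$.

*Assumption 3:* There are $\eta,\kappa>0$ such that, whenever $\|\bar x\|\le\eta$,

$$\|f_s(x_s,x_f)-f_s(x_s,0)\|\le\kappa\|x_f\|,\qquad \|f_f(x_s,x_f)\|\le\kappa\|\bar x\|. \tag{6}$$

*Remark 1:* Assumptions 1 and 2 are those of [3]. Assumption 3 is the local Lipschitz hypothesis of [3] in the form used there, namely [3, (A4)]. It holds if $f$ is Lipschitz on a ball of $L^2(\Omega)$ about the origin. Appendix A discusses nonlinearities that act pointwise.

### C. Problem statement

The DCOs and the controller are

$$\dot{\hat x}_{s,i}=A_s\hat x_{s,i}+B_{u,s}u+L_i(y_i-C_{s,i}\hat x_{s,i})+\sum_{j\in\mathcal N_i}m_{ij}G_{ij}(\hat x_{s,i}-\hat x_{s,j}),\qquad \hat x_{s,i}(0)=0, \tag{7}$$

$$u=\sum_{i\in\mathcal U}K_i\hat x_{s,i}, \tag{8}$$

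where $\mathcal U\subseteq\mathcal S$ is the set of nodes connected to the controller. We set $K_i=0$ for $i\notin\mathcal U$. We also set $\bar G_{ij}=m_{ij}G_{ij}$ for $j\in\mathcal N_i$, and $\bar G_{ij}=0$ otherwise.

The *closed-loop PDE system* consists of (3), (4), (7) and (8). The *slow closed-loop system* is obtained by dropping (4), replacing $f_s(x_s,x_f)$ by $f_s(x_s,0)$, and regarding $\tilde w=\mathrm{col}\{w,\bar v_1,\dots,\bar v_p\}$ as a free disturbance. Given $Q\ge0$, $R=D_R^TD_R$ and $\gamma>0$, its $H_\infty$ requirement is that, from zero initial data and for every $t_f>0$,

$$\int_0^{t_f}(x_s^TQx_s+u^TRu)\,dt\le\gamma^2\int_0^{t_f}\|\tilde w\|^2dt. \tag{9}$$

Existence of solutions is standard. If the linear part of an evolution equation generates a compact $C_0$-semigroup, and the nonlinear part is continuous and bounded on bounded sets, then mild solutions exist and can be continued as long as they stay bounded [14, Sec. 6.2]. Apply this with $f$ composed with the radial retraction onto the ball of radius $\eta$. It follows that solutions of the undisturbed closed-loop PDE system can be continued as long as $\bar x$ stays in a smaller ball and the estimates stay bounded.

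## III. Finite Dimensional DCOs-Based $H_\infty$ Control

Let $e_{s,i}=x_s-\hat x_{s,i}$, and let $g$ denote the nonlinear term in the equation for $x_s$. Subtracting (7) from that equation gives

$$\dot e_{s,i}=(A_s-L_iC_{s,i})e_{s,i}+\sum_j\bar G_{ij}(e_{s,i}-e_{s,j})+g+B_{w,s}w-L_i\bar v_i .$$

Hence $\xi=\mathrm{col}\{x_s,e_{s,1},\dots,e_{s,p}\}$ satisfies

$$\dot\xi=\tilde A\xi+Eg+\tilde B\tilde w,\qquad x_s=H\xi,\qquad u=\tilde K\xi,\qquad \xi(0)=Ex_s(0), \tag{10}$$

where $E=1_{p+1}\otimes I_n$, $H=[I_n\ \ 0]$, $\tilde K=[\sum_iK_i\ \ {-\bar K}]$, and

$$\tilde A=\begin{bmatrix}A_s+B_{u,s}\sum_iK_i&-B_{u,s}\bar K\\0&I_p\otimes A_s-\bar L\bar C_s+\bar G\end{bmatrix},\qquad \tilde B=\begin{bmatrix}B_{w,s}&0\\1_p\otimes B_{w,s}&-\bar L\end{bmatrix}.$$

Here $\bar K=[K_1\ \cdots\ K_p]$, $\bar L=\mathrm{diag}_i\{L_i\}$ and $\bar C_s=\mathrm{diag}_i\{C_{s,i}\}$. The matrix $\bar G$ has diagonal blocks $\sum_j\bar G_{ij}$ and off-diagonal blocks $-\bar G_{ij}$.

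Equation (10) is exact for both closed-loop systems: $g=f_s(x_s,0)$ for the slow one, and $g=f_s(x_s,x_f)$ for the PDE. The BMI of [3] is

$$\Xi=\begin{bmatrix}P\tilde A+\tilde A^TP+H^T(\tau\kappa_1^2I+Q)H&*&*&*\\E^TP&-\tau I&*&*\\\tilde B^TP&0&-\rho I&*\\D_R\tilde K&0&0&-I\end{bmatrix}<0. \tag{11}$$

This is [3, (A1)]. Inequality [3, (33)] is the same condition with the block products written out.

*Theorem 1 (Wu and Wang [3, Theorem 2]):* Let Assumptions 1-3 hold and let $\rho>0$. Suppose that $\tau>0$, $P>0$ and gains $K_i,L_i,\bar G_{ij}$ satisfy (11). Then (7) and (8), with $G_{ij}=\bar G_{ij}/m_{ij}$ for $j\in\mathcal N_i$, have the following properties.

1. The slow closed-loop system is exponentially stable when $\tilde w=0$.
2. The slow closed-loop system satisfies (9) with $\gamma=\sqrt\rho$.
3. There are positive constants $\eta_1^*,\eta_2^*,\varepsilon^*,M,\alpha$, independent of $A_f$, such that the following holds. If $\|x_s(0)\|\le\eta_1^*$, $\|x_f(0)\|\le\eta_2^*$, $\varepsilon\in(0,\varepsilon^*)$, and $w$ and all $v_i$ vanish, then every solution of the closed-loop PDE system extends to all $t\ge0$, and

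$$\|\bar x(\cdot,t)\|^2+\sum_i\|e_{s,i}(t)\|^2\le Me^{-\alpha t}\|\bar x_0\|^2. \tag{12}$$

*Proof:* Since (11) is strict, there is $\alpha>0$ with $\Xi+\mathrm{diag}\{2\alpha P,0,0,0\}\le0$. Evaluate this quadratic form at $\mathrm{col}\{\xi,g,\tilde w,D_Ru\}$. The last block row and column contribute $2u^TRu-u^TRu$. By (10), for any signals $g$ and $\tilde w$,

$$\frac{d}{dt}(\xi^TP\xi)+2\alpha\,\xi^TP\xi+x_s^TQx_s+u^TRu\le\tau\big(\|g\|^2-\kappa_1^2\|x_s\|^2\big)+\rho\|\tilde w\|^2. \tag{13}$$

For the slow system, the term in $\tau$ is nonpositive by Assumption 2. Setting $\tilde w=0$ proves statement 1, and integrating from $\xi(0)=0$ proves statement 2.

For the undisturbed PDE, put $r=\|x_f\|$ and $V=\xi^TP\xi+r^2$. As long as $\|\bar x\|\le\eta$, Assumptions 2 and 3 and the identity $\tilde w=\mathrm{col}\{0,C_fx_f\}$ give

$$\|g\|\le\kappa_1\|x_s\|+\kappa r,\qquad \|f_f\|\le\kappa\|\bar x\|,\qquad \|\tilde w\|\le\|C_f\|r .$$

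Adding (5) to (13), we obtain

$$\dot V+2\alpha V+2|\lambda_{n+1}|r^2\le r\Big[\tau\kappa(2\kappa_1\|x_s\|+\kappa r)+(\rho\|C_f\|^2+2\alpha)r+2\kappa\|\bar x\|+2\|B_{u,f}\tilde K\|\,\|\xi\|\Big]. \tag{14}$$

With $c=\min\{1,\lambda_{\min}(P)\}$, each of $\|x_s\|$, $r$, $\|\bar x\|$ and $\|\xi\|$ is at most $\sqrt{V/c}$. So the bracket is at most $\ell\sqrt V$, where

$$\ell=c^{-1/2}\big[\tau\kappa(2\kappa_1+\kappa)+\rho\|C_f\|^2+2\alpha+2\kappa+2\|B_{u,f}\tilde K\|\big]. \tag{15}$$

Since $\ell r\sqrt V\le\alpha V+\ell^2r^2/(4\alpha)$ and $|\lambda_{n+1}|=|\lambda_L|/\varepsilon$, it follows that

$$\dot V\le-\alpha V\qquad\text{whenever}\qquad \varepsilon<\varepsilon^*:=8\alpha|\lambda_L|/\ell^2 .$$

The left side of (12) is at most $V/c$. Also, $V(0)\le cM\|\bar x_0\|^2$ with $M=\max\{1,(p+1)\lambda_{\max}(P)\}/c$. Thus (12) holds until $\|\bar x\|$ first reaches $\eta$. Take $\eta_1^*=\eta_2^*=\eta/(2\sqrt M)$. Then (12) gives $\|\bar x\|^2\le\eta^2/2$, so $\|\bar x\|$ never reaches $\eta$. The solution is therefore global and satisfies (12) for all $t\ge0$. □

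*Remark 2:* In [3], the spillover $C_fx_f$ is included in $\tilde w$. However, the stability proof for the PDE retains only the fact that the slow system is stable when $\tilde w=0$. Robustness must then be recovered through the perturbed form (A3), the converse Lyapunov bounds (A5), and the comparison matrix leading to (A9) of that paper. Keeping the right side of (13) removes these three steps. The two-time-scale reduction, the Schur complement and the auxiliary Theorem 1 of [3] are not needed either.

*Remark 3:* As in [3], the threshold $\varepsilon^*$ depends on the solution of the BMI, and hence on $n$. The theorem does not say that increasing $n$ achieves $\varepsilon<\varepsilon^*$. We have not optimized $\varepsilon^*$, and we do not claim that it exceeds the value obtained in the proof in [3].

## IV. Application to KSE System

The example in [3] is the KSE on $[-\pi,\pi]$ with periodic boundary conditions:

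$$\mathcal A=-\vartheta\frac{\partial^4}{\partial z^4}-\frac{\partial^2}{\partial z^2},\qquad f(U)=-U\frac{\partial U}{\partial z},\qquad \vartheta>0,\qquad k_u=1.$$

It has $q_u$ point actuators and a total of $q_y$ point sensors, each described by a Dirac mass. Neither these operators nor $f$ are bounded on $L^2$, so Theorem 1 does not apply. Its proof does apply once $r$ is measured in the supremum norm. We use the complete real trigonometric basis, for which $|\phi_j|\le\pi^{-1/2}$.

*Proposition 1:* Let $\lambda_{n+1}<0$ and $\eta>0$. Suppose that the bound of Assumption 2 holds for $\|x_s\|\le\eta$, and that (11) holds with $P>0$. Define $\alpha$ and $M$ as above. Define $\ell$ by (15) with $\kappa=\eta(\sum_{j\le n}\max|\phi_j'|^2)^{1/2}$, replacing $\|C_f\|$ by $\sqrt{q_y/(2\pi)}$ and $\|B_{u,f}\tilde K\|$ by $\sqrt{q_u/(2\pi)}\,\|\tilde K\|$. If

$$\sum_{j>n}|\lambda_j|^{-1}\le4\alpha/\ell^2, \tag{16}$$

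then every undisturbed closed-loop solution $U\in C([0,T];L^2)\cap L^2(0,T;H^2_{\rm per})$ with $\|U(\cdot,0)\|<\eta/\sqrt M$ satisfies (12) on $[0,T]$.

*Proof:* Split $U=U_s+U_f$ into its slow and fast parts, and put $r=\sqrt{2\pi}\max|U_f|\ge\|x_f\|$. The Cauchy-Schwarz inequality, used as in [11, Lemma 1], and (16) give

$$r^2\le2\Big(\sum_{j>n}|x_j|\Big)^2\le\frac{8\alpha}{\ell^2}\sum_{j>n}|\lambda_j|x_j^2 .$$

The right side is integrable in time and $f(U)\in L^2(0,T;L^2)$, so the derivation of (5) remains valid. Point evaluation gives

$$\|C_fx_f\|\le\sqrt{q_y/(2\pi)}\,r,\qquad |x_f^TB_{u,f}u|\le\sqrt{q_u/(2\pi)}\,r\|u\|.$$

Integration by parts gives $\langle f(U)-f(U_s),\phi_j\rangle=\frac12\langle U_f(U+U_s),\phi_j'\rangle$. This proves the first bound in (6) for $\|U\|\le\eta$. Since $\langle U,f(U)\rangle=\langle U_s,f(U_s)\rangle=0$, we also have

$$x_f^Tf_f=-x_s^T\big(f_s(x_s,x_f)-f_s(x_s,0)\big)\le\kappa\|x_s\|r .$$

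Let $V=\xi^TP\xi+\|x_f\|^2$ and $W=\xi^TP\xi+r^2\ge V$. Adding (5) to (13), as in (14), now gives

$$\dot V+2\alpha W+\frac{\ell^2}{4\alpha}r^2\le\ell r\sqrt W\le\alpha W+\frac{\ell^2}{4\alpha}r^2 .$$

Thus $\dot V\le-\alpha V$ while $\|U\|\le\eta$, and the last paragraph of the proof of Theorem 1 applies. □

Proposition 1 is an a priori estimate under a sufficient condition. We make no claim that the numerical gains reported in [3] satisfy (16).

## V. Conclusions

The BMI of Wu and Wang is a dissipation inequality that holds along the closed-loop PDE as well as along the slow model. On the slow model, it gives exponential stability and the $H_\infty$ bound. Added to the energy identity of the fast modes, it gives local exponential stability of the PDE under the bounds (6) when $\varepsilon$ is small.

## Appendix A

This appendix explains the form of Assumption 3. It is not used in the proof of Theorem 1. Let $f:\mathbb R\to\mathbb R$ be locally Lipschitz with $f(0)=0$, and let it act pointwise.

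*Linear growth suffices.* Suppose that $|f(a)|\le C(1+|a|)$. Then $f$ is continuous on $L^2(\Omega)$, by dominated convergence. Given $\eta$, let $N$ bound $|\sum_{j\le n}x_j\phi_j(z)|$ for $\|x_s\|\le\eta$ and $z\in\Omega$. There is $\kappa$ such that

$$|f(a)-f(b)|\le\kappa|a-b|\qquad\text{for all } a\in\mathbb R,\ |b|\le N .$$

For $|a|\le N+1$, this is the local Lipschitz property. Otherwise $|a-b|\ge1$, and the left side is at most $C(3+2N)|a-b|$. Take $a=\bar x(z)$, with $b=\sum_{j\le n}x_j\phi_j(z)$ or $b=0$. Squaring and integrating gives (6).

*Without a growth restriction, statement 3 can fail.* Let $\Omega=[-1,1]$, $0<k<\pi/2$, $\mathcal A=k^{-2}\partial_z^2$ and $f(a)=a^6$, with boundary conditions

$$\bar x(1)+\bar x(-1)=0,\qquad \bar x_z(1)+\bar x_z(-1)=k\cot k\,\big(\bar x(1)-\bar x(-1)\big).$$

These impose a Dirichlet condition on the even part and a Robin condition on the odd part, so $\mathcal A$ is self-adjoint. The first odd eigenfunction is $\sin kz$, and the other odd ones have frequency greater than $\pi$. The first even eigenfunction is $\cos(\pi z/2)$. With $n=1$, we therefore have $\lambda_1=-1$ and $\varepsilon=4k^2/\pi^2$, which can be arbitrarily small. Since $\phi_1$ is odd, $f_s(x_s,0)=0$.

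Take $p=1$, $k_u=k_w=1$, $b_u=b_w=s_1=\phi_1$, $Q=R=0$, and zero gains. Choose $P=I_2$, $\tau=\rho=4$ and $\kappa_1=1/4$. Then (11) reduces to $-2I+\frac14H^TH+\frac12EE^T<0$, which holds. None of these finite dimensional data depends on $k$.

For even initial data, (1) becomes the Dirichlet problem for $\bar x_t=k^{-2}\bar x_{zz}+\bar x^6$. By the negative energy criterion [15], [16], its classical solution with smooth nonnegative data blows up in finite time if

$$\frac1{2k^2}\int_\Omega(\bar x_0')^2dz<\frac17\int_\Omega\bar x_0^7\,dz .$$

Let $\bar x_0(z)=h^{-4/9}\psi(z/h)$, where $\psi\ge0$ is a nonzero, even, smooth function supported in $(-1,1)$. The two sides are positive multiples of $h^{-17/9}$ and $h^{-19/9}$, respectively, while $\|\bar x_0\|^2$ is a multiple of $h^{1/9}$. Letting $h\to0$ gives, for every $k$, initial data that are arbitrarily small in $L^2$ and whose solutions blow up.
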